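\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}
\newcommand{\cD}{\mathcal D}
\newcommand{\fB}{\mathfrak B}
\newcommand{\Att}{\operatorname{Att}}
\newcommand{\bp}{\mathbf p}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{The Transformation Diagram of Training:\\
A Nucleation Theorem for One-Layer Attention under Noisy SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dong has proposed that networks acquire capabilities by nucleation, and has derived a rate law from an unproved mixing assumption. We prove such a law, with no assumption on the dynamics, for one layer of multi-head positional attention followed by a $\tanh$ network. All weights are trained together by batch-one SGD with weight decay and injected Gaussian noise. The context length $n$ grows, scores are scaled by $\log n$, and the temperature $T$ is of order $1/\log n$. The weight decay is a small constant and the widths are large constants. The task is \emph{any} function, noisy or not, of a fixed number of independent tokens, supplied at concentration $c$.

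For generic parameters we determine the whole time--temperature--transformation diagram, up to a prescribed polynomial horizon and an arbitrarily small error in the exponents. It is read off the free energy $|S|+c\,H(y\mid x_S)/(T\log n)$ on sets $S$ of relevant positions. Training passes through an explicit chain of such sets. On each plateau the weights mix to a conditioned Gibbs measure. The wait for the next plateau is exponential \emph{even given the entire history of training}, so no hidden progress measure predicts it. \emph{Forward}, the diagram gives a sharp concentration floor, critical nuclei with fractional exponents and, at low temperature, a wait of $n^{k}$ for $k$ missing parts. \emph{Backward}, a parity circuit taken below its floor survives for a time $e^{cI/T}$, where $I$ is the information it supplies, and then melts.
\end{abstract}

\section{Introduction: from a measured rate law to a proved diagram}

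Capabilities often appear abruptly during training, at times that vary between runs, and their appearance coincides with the discovery of sparse attention patterns \cite{baherwani}. Dong \cite{dong} reads this as nucleation. In that account the missing parts of a circuit must align in one fluctuation, and each adds a fixed amount to the barrier. The wait is memoryless, and nothing lasts below a critical concentration of relevant data. The stated goal is the analogue of the metallurgist's time--temperature--transformation (TTT) diagram, which says what structure is present after a given time at a given temperature.

The derivation in \cite{dong} is conditional. It assumes that training mixes before the circuit forms, that parts align jointly, and that they align independently. The first assumption is singled out there as the main open problem. It is not a formality: for sparse parities, Barak et al.\ \cite{barak} found that SGD can make steady hidden progress, which is the opposite of memoryless waiting. Nor does classical small-noise theory settle it. That theory fixes the number of parameters and takes the landscape as given. Here the dimension grows with the context, and the barriers are what must be computed.

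This paper computes the diagram for a trained attention network with the injected heat bath of \cite{dong}. Call the relevant positions of a task its \emph{parts}. The answer is described by two rates:
\begin{equation}\label{eq:rates}
\underbrace{\;n^{-1}\;}_{\text{a missing part attaches}}
\qquad\qquad
\underbrace{\exp\!\big(-c\,I(x_j;y\mid x_{S\setminus j})/T\big)}_{\text{part $j$ detaches from the set $S$}} .
\end{equation}
Here $n$ is the context length, $c$ the concentration, $T$ the temperature and $I$ the conditional mutual information. We prove that the plateaus of training, and the exponents of their lengths, are given by the barriers associated with \eqref{eq:rates}. The weights mix on every plateau (Theorem~\ref{thm:ttt}), and every departure is memoryless (Theorem~\ref{thm:exp}). Tasks with partial credit are included. The floor and the missing-parts law follow as special cases (\S\ref{sec:forward}), and the same analysis gives a lifetime law for formed circuits (\S\ref{sec:backward}).

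\textbf{Scope.} The network has one attention layer whose scores depend only on position and are scaled by $\log n$. The noise is injected, with $T$ of order $1/\log n$. The relevant tokens are independent. The results are asymptotic in $n$, for generic parameters, small fixed weight decay and large fixed widths, and they identify exponents to within $\eps$. Within this setting they are unconditional, and they concern the discrete algorithm itself.

\section{Model and apparatus}\label{sec:model}

\textbf{Task.} The tokens $x_1,\dots,x_n$ and the label $y$ take values in finite sets. A set $R$ of $K$ positions is relevant. The tokens $x_j$, $j\in R$, are mutually independent, and $y$ has an arbitrary law given them. The other tokens have any law independent of $(x_R,y)$. The law of $(x_R,y)$ stays fixed as $n$ grows. For $S\subseteq R$ let $\cH(S)$ be the conditional entropy of $y$ given $x_S$, in nats.

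\textbf{Network.} Each position has a key $p_j\in\mathbb R^d$, and each of $H$ heads has a query $q_h\in\mathbb R^d$. With $\mathbf 1_x$ the one-hot vector of a token, the logits $z$ are given by
\[
\alpha_{hj}=\frac{n^{\ip{q_h,p_j}}}{\sum_{i=1}^n n^{\ip{q_h,p_i}}},\qquad
u_h=\sum_{j=1}^n\alpha_{hj}\mathbf 1_{x_j},\qquad
z=W_{\rm out}\tanh\Big(w_0+\sum_{h=1}^H W_hu_h\Big).
\]
The hidden layer has $M$ neurons. We write $\theta$ for all the weights and $L(\theta)$ for the population cross-entropy. This is the positional attention of \cite[App.~A]{dong}, with factorized scores, the $\log n$ scaling of \cite{chiang}, and a trained readout in place of the oracle gate. The \emph{attended parts} are
\[
\Att(\theta)=\{j\in R:\ \alpha_{hj}\ge 1/\log n\text{ for some }h\}.
\]

\textbf{Training.} Fix $b>0$ and $c\in(0,1]$, and let $T=1/(b\log n)$. At each step, with probability $c$, $\hat g_t$ is the gradient of the loss on one fresh example. Otherwise $\hat g_t=0$. With step size $\eta$, weight decay $\lambda$ and independent standard Gaussian vectors $\xi_t$,
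\begin{equation}\label{eq:sgd}
\theta_{t+\eta}=e^{-\eta\lambda}\theta_t-\eta\,\hat g_t+\sqrt{\tfrac T\lambda(1-e^{-2\eta\lambda})}\;\xi_t,
\qquad \theta_0\sim\gamma:=\mathcal N\big(0,\tfrac T\lambda I\big).
\end{equation}
This is the usual update $\theta-\eta(\hat g+\lambda\theta)+\sqrt{2\eta T}\xi$, with $\lambda$ and $T$ changed by factors $1+O(\eta)$. We take $1/\eta$ to be an integer, so time $t$ means $t/\eta$ steps. The \emph{Gibbs measure} is $\pi\propto e^{-cL/T}\gamma$, and the \emph{supersaturation} is $\sigma=bc=c/(T\log n)$.

\begin{definition}[Regime]\label{def:regime}
All results have the following quantifiers. Fix the task, $b$, $c$ and a sufficiently small $\eps>0$. There is $\lambda_0>0$, and for each $\lambda\in(0,\lambda_0]$ there is $N$, such that the result holds as $n\to\infty$ for all fixed $H,M\ge N$ and $d\ge H+N$. Convergence is uniform over step sizes $\eta\le n^{-\eps}$ and over the stated integer times, all of which are at most $n^{1/\eps}$.
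\end{definition}

\section{The mathematical core: a free energy on parts and its diagram}

\subsection{Setting and definitions}

\begin{definition}[Free energy, barriers]
The \emph{free energy} of $S\subseteq R$ is
\[
F(S)=|S|+\sigma\,\cH(S).
\]
A \emph{path} is a sequence of subsets of $R$ in which each step adds or removes one part. A step between $U$ and $U+j$, in either direction, has \emph{height} $F(U)+1$. The \emph{barrier} of a path from $S$ is its largest height minus $F(S)$, or zero if it has no steps. The path is \emph{downhill} if it ends at a free energy below $F(S)$. It is a \emph{growth path} if it only adds parts. Let $\Gamma(S)\in[1,\infty]$ be the least barrier of a downhill growth path from $S$.
\end{definition}

Adding a part has barrier $1$, and removing $j$ from $S$ has barrier $\sigma I(x_j;y\mid x_{S\setminus j})$. These are the exponents of \eqref{eq:rates}. Throughout, $\sigma$ is assumed \emph{generic}: $F(S)\ne F(U)$ whenever $|S|\neq|U|$. This excludes finitely many values.

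\begin{definition}[The diagram]
For $a\ge0$ let $C(a)$ be the least set, under inclusion, with $\Gamma>a$. It exists by Lemma~\ref{lem:lattice}. Put $a_0=0$ and $C_0=\emptyset$. Define $a_{i+1}=\Gamma(C_i)$ and, if this is finite, $C_{i+1}=C(a_{i+1})$.
\end{definition}

Thus $C_0\subsetneq C_1\subsetneq\cdots$, and $C(a)=C_i$ for $a_i\le a<a_{i+1}$. The diagram is a finite computation from $\sigma$ and the entropies $\cH(S)$.

\subsection{The transformation law}

\begin{theorem}[The TTT diagram, and mixing on each plateau]\label{thm:ttt}
Let $\sigma$ be generic. In the regime of Definition~\ref{def:regime}, for every $i$ and $n^{a_i+\eps}\le t\le n^{a_{i+1}-\eps}$:

\textbf{(a)} with probability $1-o(1)$, $\ \Att(\theta_t)=C_i$ and $|L(\theta_t)-\cH(C_i)|\le\eps$;

\textbf{(b)} the law of $\theta_t$ is within $o(1)$ in total variation of $\pi(\,\cdot\mid\Att=C_i)$.
\end{theorem}

\subsection{The waiting-time law}

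\begin{theorem}[Memoryless emergence]\label{thm:exp}
In the same setting, let $a_{i+1}<\infty$. Let $\mathcal P_t$ be the event $\Att(\theta_t)=C_i$, and let $\mathcal F_t$ contain all weights, examples and noise up to time $t$. There is a deterministic $\tau_i\in[n^{a_{i+1}-\eps},n^{a_{i+1}+\eps}]$ such that, for $t\ge n^{a_i+\eps}$ and $s\ge0$:

\textbf{(a)} $\ \mathbb E\,\big|\Pr(\mathcal P_{t+s}\mid\mathcal F_t)-e^{-s/\tau_i}\mathbf 1_{\mathcal P_t}\big|=o(1)$;

\textbf{(b)} with probability $1-o(1)$, either $\mathcal P_t$ holds and $|L(\theta_t)-\cH(C_i)|\le\eps$, or $\Att(\theta_t)\supsetneq C_i$ and $L(\theta_t)\le\cH(C_i)-1/\sigma+\eps$.
\end{theorem}

\begin{remark}[No hidden progress]
A progress measure is a function of $\mathcal F_t$. By (a), once we know that the network is still on the plateau, no such function improves the forecast of when it will leave. In this regime a precursor clock can relate time scales, but it cannot date an individual run.
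\end{remark}

\emph{Proof chain} (full proofs in App.~\ref{app}). The irrelevant keys fill a ball, and a head can see a key only at or beyond its surface. Putting a given key there costs a factor $1/n$, which is the term $|S|$ in $F$. An attended key can be tagged in an unused direction and then read by a spare head at almost no cost. Any circuit can therefore be rebuilt in a standard form without paying for its parts again, so the landscape has no deep traps except those of $F$. This yields Poincar\'e inequalities. They are strong enough to show that batch noise barely changes the invariant measure, even though equilibration takes polynomial time. Entropy dissipation then forces every transition with a small barrier to happen. Finally, submodularity of $F$ prevents the energy released by one transition from carrying the network over a larger barrier.

\section{Reading the diagram forward: emergence}\label{sec:forward}

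\subsection{The floor and the critical nucleus}

\begin{corollary}[Floor and throttle]\label{cor:floor}
Suppose the information $\cH(\emptyset)-\cH(S)=I_{|S|}$ depends only on $|S|$, with $I_K>0$. Put $c_0=KT\log n/I_K$.

\textbf{(a)} If $c<c_0$, then $a_1=\infty$. At any given time in $[n^\eps,n^{1/\eps}]$, the loss is within $\eps$ of chance with probability $1-o(1)$.

\textbf{(b)} If $c>c_0$, there is a single transition, from $\emptyset$ to $R$, with exponent
$a_1=1+\max_{0\le k<K}(k-\sigma I_k)$.
\end{corollary}

\begin{proof}
The function $f(k)=k-\sigma I_k$ vanishes at $0$ and is concave, because $F$ is submodular (App.~\ref{app:lattice}). If $c<c_0$, then $f(K)>0$, so $f\ge0$ and $\Gamma(\emptyset)=\infty$. If $c>c_0$, then $f(K)<0$, and $f$ decreases once it is negative. Hence $\Gamma(\emptyset)$ is the stated number. Let $|S|=k<K$. If $f(k)\ge0$, growing $S$ to $R$ is downhill with barrier at most $a_1$. If $f(k)<0$, a single step is downhill. So only $R$ has $\Gamma>a_1$.
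\end{proof}

For a task with \emph{no partial credit}, such as parity, $I_k=0$ for $k<K$. Above the floor the formation rate is then $n^{-K\pm\eps}$. This is the barrier law $e^{-\beta K}$ of \cite{dong}, with $\beta=\log n$. With partial credit, the maximizing $k$ is the size of the critical nucleus, and the exponent varies continuously with the drive. For the majority of three fair bits the floor is at $\sigma=3/\log2$. Above it, to three decimals in the coefficients,
\[
a_1=\max\{3-0.347\sigma,\ 2-0.131\sigma,\ 1\},
\]
which falls from $3/2$ to $1$.

\subsection{The rate-determining step}

Let $k(S)=\min\{|J|:\cH(S\cup J)<\cH(S)\}$, the number of parts missing from the next useful circuit. Assume $\cH(R)<\cH(\emptyset)$, and let $k_*$ be the largest finite value of $k(S)$. For identically distributed tokens that all matter, $k_*$ is the statistical-query leap exponent of \cite{joshi}. Let $\Delta$ be the least positive value of $\cH(S)-\cH(U)$ over $S\subset U$.

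\begin{corollary}[The missing-parts law]\label{cor:missing}
If $\sigma>K/\Delta$, the wait on plateau $C_i$ has scale $\tau_i=n^{k(C_i)\pm\eps}$. The last transition has exponent $k_*$ and brings the loss within $\eps$ of the Bayes loss. With $\eta=1/\lceil n^\eps\rceil$, the task is learned in $O(n^{k_*+2\eps})$ steps.
\end{corollary}

\begin{proof}
Since $\sigma\Delta>K$, a growth path is downhill exactly when it lowers the entropy. Until the entropy falls, each step raises $F$ by one. Hence $\Gamma(S)=k(S)$. If $a\ge k_*$, every set with $\Gamma>a$ has entropy $\cH(R)$. If $a<k_*$, then $C(a)$ lies inside a set attaining $k_*$, so its entropy is larger than $\cH(R)$.
\end{proof}

For example, let a hidden fair coin decide whether $y$ is the parity of five fair bits or of two fixed bits among them. The two-part circuit forms at time $n^{2\pm\eps}$. The five-part circuit then waits $n^{3\pm\eps}$, the same as a three-part circuit built from nothing. This is the pattern measured in the missing-parts grid of \cite{dong}.

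\section{Reading the diagram backward: melting}\label{sec:backward}

\begin{theorem}[Lifetime below the floor]\label{thm:melt}
Take a task with no partial credit and $I=I_K>0$. Fix concentrations $c_2<c_0<c_1$ with $bc_1$ and $bc_2$ generic. In the regime of Definition~\ref{def:regime}, train at $c_1$ for time $\lceil n^{K+\eps}\rceil$, and then at $c_2$ for time $s$. With probability $1-o(1)$:

\textbf{(a)} if $s\le n^{bc_2I-\eps}$, all parts are attended and the loss is within $\eps$ of $\cH(R)$;

\textbf{(b)} if $s\ge n^{bc_2I+\eps}$, no part is attended and the loss is within $\eps$ of chance.
\end{theorem}

The lifetime is thus $e^{c_2I/T}$ up to a factor $n^{\eps}$. The floor is the concentration at which this lifetime equals the formation time $n^K$. Below it the circuit is still metastable, so the transition shows hysteresis.

\section{Scope of the results}

Nothing is proved here for SGD without injected noise, for content-dependent attention, or for several attention layers. The mixing assumption of \cite{dong} is therefore not settled in its full generality. We identify exponents and not prefactors, so the dependence of the rate on the number of heads is not resolved. The required widths are large and have not been optimized, and we report no experiments. Our networks always have spare heads, so the occupation deadline of \cite{dong} does not arise. Corollary~\ref{cor:missing} describes one algorithm and is not a claim of optimal sample complexity.

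\section{Related work: statics, learning times, and what the diagram adds}

\textbf{Nucleation.} The programme, the missing-parts law, the floor and the use of an injected bath to control circuits come from \cite{dong}. Attachment--detachment kinetics goes back to Becker and D\"oring \cite{bd}. Noise-driven escape has been proposed as a mechanism for grokking \cite{ersoy}. Exit laws and Eyring--Kramers formulas for a given finite-dimensional well are known \cite{day,wangzhu}. Our results identify the wells and barriers of a trained network as its dimension grows.

\textbf{Equilibrium theories.} Statistical-physics analyses find phase transitions in the posterior of attention and of two-layer networks \cite{lavie,goring}. Sun et al.\ \cite{sun} prove Poincar\'e inequalities for regularized multi-head attention. These works do not give the order or the time exponents of the transitions.

\textbf{Learning sparse functions.} The leap and its role in saddle-to-saddle dynamics are due to Abbe et al.\ \cite{abbe}, whose upper bounds treat a class of targets under layer-wise training. Joshi et al.\ \cite{joshi} show that it governs query complexity. Training guarantees are known for XOR \cite{glasgow}, sparse token selection \cite{wang}, and parity with intermediate supervision \cite{kim}. Theorems~\ref{thm:ttt} and~\ref{thm:exp} treat every sparse task with all layers trained together. They give matching upper and lower exponents, the law of each wait, and the dependence on temperature. The leap appears as the low-temperature edge of the diagram.

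\textbf{Techniques.} Rebuilding a network on pruned units follows \cite{freeman,kuditipudi}. Deriving Poincar\'e inequalities from low paths follows \cite{hks}. The submodular path surgery resembles that of \cite{bienstock}. The comparison of noisy SGD with a diffusion builds on \cite{rrt,das}, and Lemma~\ref{lem:invariant} is a continuous analogue of the entrywise perturbation bound of \cite{ocinneide}. Obtaining an exponential law from approximate factorization is the method of \cite{cgov}.

\section{Conclusion}

For one-layer positional attention in a heat bath, the nucleation picture of emergence can be proved. Each part costs $\log n$ and repays its conditional information, weighted by $c/T$. This balance decides which circuits form, in what order and after how long, and it fixes the lifetime of a parity circuit below its floor. The natural next question is whether the same balance governs circuits that span several attention layers.

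\appendix
\section{The nucleation theorem: full proofs}\label{app}

\textbf{Constants.} We take $\eps$ smaller than a third of every gap $a_{i+1}-a_i$ and of every positive difference of entropies $\cH(S)$, and with $1/\eps>K+2$. Finitely many exponents $a$ are fixed in App.~\ref{app:final}. We then choose, in this order, $\delta$ small, $A$ large, $\lambda$ small and $N$ large. In exponents and energies, $O(\cdot)$ hides constants depending only on the task, $b$, $c$ and $\eps$. Terms $o(1)$ and polylogarithmic factors may depend on all fixed parameters. A quantity is \emph{negligible} if it is at most $n^{-A/2+O(1)}$. All times are at most $n^{O(1)}$. Closeness of measures means total variation.

\textbf{Cited tools.} Besides standard Gaussian estimates we use four facts.
\begin{enumerate}\itemsep0pt
\item One-hidden-layer $\tanh$ networks interpolate any function on a finite set \cite{pinkus}.
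\item The law $\mathcal N(0,vI)$ conditioned on a convex set satisfies $\operatorname{Var}f\le v\,\mathbb E|\nabla f|^2$ \cite{bl}.
\item The diffusion
\begin{equation}\label{eq:sde}
d\theta_t=-(c\nabla L(\theta_t)+\lambda\theta_t)\,dt+\sqrt{2T}\,dB_t
\end{equation}
does not explode and is reversible for $\mu:=n^{-\sigma L}\gamma$. Its Dirichlet form is $T\cD$, where $\cD(f)=\int|\nabla f|^2d\mu$ \cite{bgl}.
\item In its own filtration, an It\^o process with constant noise has as its drift the conditional expectation of the original drift. Likelihood ratios between such processes are given by Girsanov's formula \cite[Ch.~7]{ls}.
\end{enumerate}
Let $Q$ be the time-one kernel of \eqref{eq:sde}, and let $\cE(f)=\ip{f,(1-Q)f}_\mu$. The measure $\mu$ is not normalized: $\mu\le\gamma$ and $\pi\propto\mu$.

\subsection{The lattice of parts}\label{app:lattice}

By independence, $\cH(S)-\cH(S+j)=I(x_j;y,x_S)$, which increases with $S$. Hence $F$ is submodular:
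$F(U\cup V)+F(U\cap V)\le F(U)+F(V)$. Also $F(S+j)\le F(S)+1$. Call $S$ \emph{$a$-stable} if no path from $S$ with barrier at most $a$ is downhill. When we intersect or unite a path with a fixed set, we delete repeated terms.

\begin{lemma}[Basins]\label{lem:lattice}
Let $a\ge0$.

\textbf{(a)} There is a least set $C=C(a)$ with $\Gamma(C)>a$, and $F(S)>F(C)$ for $S\subsetneq C$.

\noindent Let the \emph{basin} $\fB$ consist of all subsets of endpoints of growth paths from $C$ with barrier at most $a$.

\textbf{(b)} $C$ is $a$-stable, and no other member of $\fB$ is.

\textbf{(c)} Let $V\in\fB$, $J\cap V=\emptyset$ and $V\cup J\notin\fB$. Some path from $V$ has all heights below $F(V)+|J|$ and ends at a set $S'$ with $F(S')+a<F(V)+|J|$.

\textbf{(d)} If $S$ is $a$-stable, every other set reachable from $S$ with barrier at most $a$ has free energy above $F(S)$.
\end{lemma}

\begin{proof}
(a) Since $\Gamma(R)=\infty$, there is a minimal $C$ with $\Gamma(C)>a$. We claim that every $S\subsetneq C$ has a downhill growth path of barrier at most $a$ that stays inside $C$. By minimality there is such a path $U_0,\dots,U_k$, possibly leaving $C$. Let $l_*$ be the first index with $F(U_l\cap C)<F(S)$, or $k+1$ if there is none. For $l<l_*$,
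\[
F(U_l\cup C)-F(C)\le F(U_l)-F(U_l\cap C)\le F(U_l)-F(S).
\]
So $(U_l\cup C)_{l<l_*}$ has barrier at most $a$, and the left side is therefore nonnegative. It follows that $l_*\le k$, and that $F(U_l\cap C)\le F(U_l)$ for $l<l_*$. The path $(U_l\cap C)_{l\le l_*}$ proves the claim. Iterating the claim gives $F(S)>F(C)$.

Suppose $\Gamma(C')>a$ and $C\not\subseteq C'$. Let $S$ minimize $F$ over subsets of $C\cap C'$, and take the path $U_l$ of the claim. Then $F(U_l\cup C')-F(C')\le F(U_l)-F(U_l\cap C')\le F(U_l)-F(S)$. This contradicts $\Gamma(C')>a$.

(b) Let $V\in\fB$. Take a growth path $U_l$ of barrier at most $a$ from $C$ to some $U\supseteq V$. Let $V'$ minimize $F$ among sets between $V$ and $U$. Then $F(U_l\cup V')\ge F(V')$, so $U_l'=U_l\cap V'$ satisfies $F(U'_l)\le F(U_l)$. At $l=0$ this gives $C\subseteq V'$, by (a). Thus $U'_l$ is a growth path from $C$ to $V'$ of barrier at most $a$, and $F(V)\ge F(V')\ge F(C)$. If $V+j\notin\fB$, this path cannot be extended by $j$, so
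\begin{equation}\label{eq:boundary}
F(V')+1>F(C)+a .
\end{equation}
Hence no path from $C$ of barrier at most $a$ leaves $\fB$, and $C$ is $a$-stable.

Next, $F(U_l'\cup V)\ge F(V')$ gives $F(U_l'\cap V)\le F(V)-F(V')+F(U_l')$. Put $F_V=F(V)-F(V')+F(C)\le F(V)$. Reversing $U'_l\cap V$, we obtain
\begin{equation}\label{eq:return}
\text{a path from $V$ to $C\cap V$ with heights at most $F_V+a$,}\quad\text{and}\quad F(C\cap V)\le F_V .
\end{equation}
If $V\not\subseteq C$, this path is downhill by genericity, so $V$ is not $a$-stable. Proper subsets of $C$ have $\Gamma\le a$.

(c) Add elements of $J$ to $V$ until reaching $V_1\in\fB$ with $V_1+j\notin\fB$ for the next element $j$. The heights so far, and $F(V_1)$, are at most $F(V)+|J|-1$. Continue with the path \eqref{eq:return} for $V_1$. By \eqref{eq:boundary}, $F_{V_1}+a<F(V_1)+1$.

(d) Let $U_l$ be a path from $S$ of barrier at most $a$. We show by induction that $U_l\cap S$ and $U_l\cup S$ are also such paths. Each step changes only one of these two sets. The other has free energy at least $F(S)$, by stability. By submodularity the induced step is then no higher than the original one. If the endpoint $U$ has $F(U)=F(S)$, submodularity now forces $F(U\cap S)=F(U\cup S)=F(S)$. Genericity gives $U=S$.
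\end{proof}

\subsection{The landscape has no other traps}

Put $r^2=2/(\lambda b)$. The density of $\gamma$ is proportional to $n^{-|\theta|^2/r^2}$. So a block of coordinates of fixed dimension has norm at least $xr$ with probability $n^{-x^2+o(1)}$. Split $\theta=(\phi,\bp)$, where the \emph{bulk} $\bp$ consists of the keys outside $R$, and the \emph{core} $\phi$ is everything else. The core has fixed dimension, so
\[
\mu(d\theta)=n^{-E(\phi,\bp)+o(1)}\,d\phi\,\gamma(d\bp),\qquad E=\sigma L+|\phi|^2/r^2 .
\]
We call $E$ the energy. Let $\mathbb B\subset\mathbb R^d$ be the centered ball of radius $(1+\delta)r$. The whole bulk lies in $\mathbb B$ with $\gamma$-probability $1-o(1)$. Let $G$ be the set on which:
\begin{itemize}\itemsep0pt
\item $|\phi|^2\le(A+1)r^2$, and every key has $|p_i|^2\le(A+2)r^2$;
\item at most $(A+1)/\delta$ bulk keys, the \emph{outliers}, lie outside $\mathbb B$;
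\item $\max_{i\notin R}\ip{v,p_i}\ge(1-\delta/2)r$ for every unit vector $v$.
\end{itemize}
Then $\mu(G^c)\le\gamma(G^c)\le n^{-A}$. For the first two conditions this is a union bound. For the third, take a finite $\delta r/8$-net of the sphere of radius $(1-\delta/4)r$. Each net point has a bulk key within $\delta r/8$, except with probability $\exp(-n^{\delta/4})$. Partition $G$ into the \emph{cells}
\[
G_S=\big\{\theta\in G:\ \{j\in R:|p_j|\ge(1-\delta)r\}=S\big\}.
\]

\begin{lemma}[Interior keys are invisible]\label{lem:visible}
Let $\theta$ be within $n^{-1/4}$ of $G$ in the sup norm, and let $j\in R$.

\textbf{(a)} If $|p_j|\le(1-\delta)r$, then $\max_h\alpha_{hj}$ is polynomially small in $n$.

\textbf{(b)} If $\alpha_{hj}\ge1/\log n$, then $\hat q=q_h/|q_h|$ satisfies $\ip{\hat q,p_j}\ge\max_i\ip{\hat q,p_i}-o(1)\ge(1-\delta)r$.

\textbf{(c)} On $G_S$ we have $\Att\subseteq S$ and $L\ge\cH(\Att)-o(1)\ge\cH(S)-o(1)$.
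\end{lemma}

\begin{proof}
All keys have norm at most $r'=r\sqrt{A+3}$. If $|q_h|\le1/(4r')$, then all $\alpha_{hj}\le n^{-1/2}$. Otherwise use
$\log_n\alpha_{hj}\le-|q_h|\,(\max_i\ip{\hat q,p_i}-\ip{\hat q,p_j})$
and the third condition on $G$. This gives (a), (b) and $\Att\subseteq S$. Deleting the unattended parts from each sum $u_h$ changes the logits by $o(1)$. The resulting predictor depends only on $x_{\Att}$ and on tokens independent of $(x_R,y)$, so its loss is at least $\cH(\Att)$.
\end{proof}

For each $V\subseteq R$ fix a \emph{reference readout}: a $\tanh$ network with $M_0=M_0(\delta)$ neurons that reads the one-hot tokens $x_V$ and has loss at most $\cH(V)+\delta$. Take $\lambda$ so small that $\delta r\ge3$, and that $\delta r^2$ exceeds $2K$ plus the squared norm of each reference readout.

A query $q$ \emph{selects} $j$ against a vector $p$ if $\ip{q,p_j}\ge\ip{q,p}+3$. A core is \emph{clean} for $V$ if three conditions hold:
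\begin{itemize}\itemsep0pt
\item the reference readout of $V$ sits on some $M_0$ neurons and $|V|$ heads;
\item all other readout weights and queries vanish;
\item the head assigned to $j\in V$ selects $j$ against $\mathbb B$ and against the other keys of $R$.
\end{itemize}
Its \emph{type} is $V$ together with the assignment of heads and neurons. It \emph{tolerates} a bulk if its heads also select against all bulk keys. In that case $L\le\cH(V)+\delta+o(1)$.

Number the parts $1,\dots,K$. The \emph{hub} $\phi_S$ is the clean core for $S$ that uses the first $M_0$ neurons, has $q_j=\mathbf e_j$ and $p_j=(1+2\delta)r\mathbf e_j$ for $j\in S$, and has $p_j=0$ for $j\in R\setminus S$. For a bulk in $\mathbb B$, its energy is $F(S)+O(\delta)$.

\begin{lemma}[Rebuilding]\label{lem:paths}
Let $\bp'$ be any bulk in $\mathbb B$.

\textbf{(a)} Let $(\phi,\bp)\in G_S$ have energy $E_0$. There is a clean core $\phi'$ that tolerates $\bp$ and does not depend on $\bp'$, with the following properties. Some curve from $\phi$ to $\phi'$ has $E(\cdot,\bp)\le E_0+O(\delta)$. Some curve from $\phi'$ to $\phi_S$ has $E(\cdot,\bp')\le E_0+O(\delta)$.

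\textbf{(b)} Some curve from $\phi_S$ to $\phi_{S+j}$ has $E(\cdot,\bp')\le F(S)+1+O(\delta)$.
\end{lemma}

\begin{proof}
\emph{(Switching.)} Call a head or neuron \emph{blank} if all its weights vanish. Suppose $K$ heads and $M_0$ neurons are blank. Suppose also that each $j\in V$ is selected, against all other keys, by some vector of squared norm at most $2$. Raise these queries from zero on the blank heads. Then raise the incoming weights of the reference readout on the blank neurons. So far the logits have not changed. Now move $W_{\rm out}$ linearly to the output weights of the reference readout. The loss is convex along this segment. Finally shrink the old incoming weights and old queries to zero. This \emph{switch to $V$} adds $O(\delta)r^2$ to $|\phi|^2$. It keeps the loss below the larger of its initial value and $\cH(V)+2\delta$.

\emph{(Pruning.)} In (a), let $V=\Att(\phi,\bp)$. For $j\in V$ let $\hat q_j$ be a unit query given by Lemma~\ref{lem:visible}(b). Among heads of index above $K$, take the $K$ with smallest $\|W_h\|$. Among neurons of index above $M_0$, take the $M_0$ with smallest output column. Since $|\phi|^2\le(A+1)r^2$, these norms tend to zero as $N\to\infty$, uniformly on $G$. Shrink them to zero. The logits move by at most $\|W_{\rm out}\|\sum\|W_h\|$, summed over the chosen heads, plus the sum of the chosen column norms. For large $N$ the loss therefore moves by at most $\delta$. The remaining weights of these units now have no effect, and we shrink them too.

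\emph{(Tagging.)} Since $d\ge H+N$, there are orthonormal vectors $v_j$, $j\in V$, orthogonal to all original queries, all keys of $R$ and all outliers. Move $p_j$ to $p_j+\sqrt{8\delta}\,r\,v_j$. No score changes, and the energy rises by $8\delta$ per part. Put $\tilde q_j=\hat q_j+\sqrt{8\delta}\,v_j$. Its score on the moved key is $\ip{\hat q_j,p_j}+8\delta r\ge(1+7\delta)r$. On $\mathbb B$ its score is at most $(1+4\delta)(1+\delta)r\le(1+6\delta)r$. On an outlier or another key of $R$, its score is $\ip{\hat q_j,p_i}\le\ip{\hat q_j,p_j}+o(1)$. So $\tilde q_j$ selects $j$ against all of these. Switching to $V$ gives $\phi'$.

\emph{(Standardizing.)} Now use the bulk $\bp'$. Since $0\in\mathbb B$, selection survives when a competing score is multiplied by a factor in $[0,1]$. Shrink the keys of $R\setminus V$ to zero. Choose orthonormal $v_j'$ orthogonal to the current queries and keys of $R$. For all $j\in V$ and $0\le s\le\frac\pi2$, follow
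\[
p_j(s)=\cos s\;p_j+\sin s\;|p_j|v_j',\qquad \tilde q_j(s)=\cos s\;\tilde q_j+\sin s\;|\tilde q_j|v'_j .
\]
Norms are constant, each score $\ip{\tilde q_j,p_j}$ does not decrease, and cross scores are multiplied by $\cos^2s$. So the core stays clean. Move each $|p_j|$, which exceeds $r$, to $(1+2\delta)r$. Then move each $|\tilde q_j|$ to $1$, and rotate the frame $(v_j')$ rigidly to $(\mathbf e_j)$. The core stays clean, and the energy rises by $O(\delta)$.

Finally grow the keys of $S\setminus V$ to their hub values, and switch to $S$ on the first heads and neurons. During this last stage the energy is at most $\sigma\cH(V)+|S|+O(\delta)$. By Lemma~\ref{lem:visible}(c), $E_0\ge\sigma\cH(V)+(1-\delta)^2|S|-o(1)$. This proves (a).

For (b), switch to $S$ on other heads and neurons, grow $p_j$, and switch to $S+j$ on the first ones.
\end{proof}

Write $\ip f_S$ for the $\mu$-average of $f$ over $G_S$.

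\begin{lemma}[Masses and Poincar\'e inequalities]\label{lem:static}
We have $\mu(G_S)=n^{-F(S)+O(\delta)}$. The subset of $G_S$ where $L>\cH(S)+\eps$ has relative measure at most $n^{-\sigma\eps+O(\delta)}$. For every bounded $f$,
\begin{align}
\int_{G_S}(f-\ip f_S)^2\,d\mu&\le n^{O(\delta)}\,\cE(f),\label{eq:local}\\
(\ip f_S-\ip f_{S+j})^2&\le n^{F(S)+1+O(\delta)}\,\cE(f).\label{eq:edge}
\end{align}
\end{lemma}

\begin{proof}
Tile the space of cores by cubes of side $(\log n)^{-2}$. All the curves above stay in a bounded region, which meets $n^{o(1)}$ cubes. There, for bounded keys, the Lipschitz constant of $E$ in $\phi$ is at most a constant times $\log n$. So $E$ varies by $o(1)$ over a cube and its neighbors.

By Lemma~\ref{lem:visible}(c), $\mu\le n^{-\sigma\cH(S)+o(1)}\gamma$ on $G_S$, with a further factor $n^{-\sigma\eps}$ where $L>\cH(S)+\eps$. Also $\gamma(G_S)\le n^{-|S|+O(\delta)}$. This gives the upper bounds. For the lower bound, integrate over the cube of $\phi_S$ and over bulks in $\mathbb B$ that satisfy the third condition on $G$.

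Now let $f$ be smooth. Let $f_\square(\bp)$ be its Lebesgue average over a cube $\square$. Let $\bar f_\square$ be the average of $f_\square$ under $\gamma$ conditioned on the bulk lying in $\mathbb B$. Write $\bar f_S$ when $\square$ is the cube of $\phi_S$. Put $\mathcal G(\bp)=\int|\nabla f|^2n^{-E}d\phi$, so that $\int\mathcal G\,d\gamma=n^{o(1)}\cD(f)$. The Euclidean Poincar\'e inequality gives
\begin{equation}\label{eq:chain}
\int_\square(f-f_\square)^2n^{-E}d\phi\le n^{o(1)}\mathcal G(\bp),\qquad
(f_\square(\bp)-f_{\square'}(\bp))^2\le n^{E_*+o(1)}\mathcal G(\bp).
\end{equation}
The second bound holds whenever a curve with $E(\cdot,\bp)\le E_*$ joins $\square$ to $\square'$. It follows by summing along a chain of $n^{o(1)}$ touching cubes. With Lemma~\ref{lem:paths}(b) and Jensen's inequality, it gives
\begin{equation}\label{eq:edgeD}
(\bar f_S-\bar f_{S+j})^2\le n^{F(S)+1+O(\delta)}\cD(f).
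\end{equation}

\emph{(Resampling the bulk.)} For each cube $\square'$ and each type of clean core occurring in it, fix one representative. Let $E'$ be its energy when all bulk keys are zero. Let $\mathcal K$ be the set of $p$ with $|p|^2\le(A+2)r^2$ against which its heads have margin at least $2$. This set is convex and contains $\mathbb B$. It also contains the keys of any bulk from $G$ that is tolerated by a clean core of that type in $\square'$. On $\square'\times\mathcal K^{n-K}$, each assigned head gives weight $1-o(1)$ to its part, so $E=E'+o(1)$. Apply the Gaussian Poincar\'e inequality on $\mathcal K^{n-K}$. Since $\gamma(\mathbb B^{n-K})\ge\frac12$, we may center at $\bar f_{\square'}$ at the cost of a constant:
\begin{equation}\label{eq:bulk}
n^{-E'}\int_{\mathcal K^{n-K}}(f_{\square'}-\bar f_{\square'})^2\,d\gamma\le n^{o(1)}\cD(f).
\end{equation}

\emph{(Assembly.)} Fix $\bp$ and a cube $\square$ containing some $\phi$ with $(\phi,\bp)\in G_S$. Let $\square'$ contain the core $\phi'$ of Lemma~\ref{lem:paths}(a). Write
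\[
f-\bar f_S=(f-f_\square)+(f_\square-f_{\square'})+(f_{\square'}-\bar f_{\square'})+(\bar f_{\square'}-\bar f_S).
\]
Integrate the four squares over $\square$ against $n^{-E}d\phi$, which has mass $n^{-E_0+o(1)}$. By \eqref{eq:chain}, the first two contribute at most $n^{O(\delta)}\mathcal G(\bp)$, and the fourth at most $n^{O(\delta)}\cD(f)$. Since $E'\le E_0+O(\delta)$, the third contributes at most $n^{O(\delta)}$ times the sum, over all cubes and types, of $n^{-E'}(f_{\square'}-\bar f_{\square'})^2\mathbf 1_{\bp\in\mathcal K^{n-K}}$. Summing over $\square$, integrating over $\bp$ and using \eqref{eq:bulk}, we get
\begin{equation}\label{eq:localD}
\int_{G_S}(f-\bar f_S)^2d\mu\le n^{O(\delta)}\cD(f).
\end{equation}

For bounded $f$, the spectral theorem gives $T\cD(Qf)\le\cE(f)$ and $\|f-Qf\|_\mu^2\le\cE(f)$. Applying \eqref{eq:localD} to $Qf$ yields \eqref{eq:local}. It also yields $(\ip f_S-\overline{Qf}_S)^2\le n^{F(S)+O(\delta)}\cE(f)$. Together with \eqref{eq:edgeD} and $F(S+j)\le F(S)+1$, this gives \eqref{eq:edge}.
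\end{proof}

In particular $\mu$ has total mass at least $n^{-O(1)}$, so $\pi\le n^{O(1)}\gamma$.

\subsection{From batch-one SGD to the diffusion}

Put $\kappa=n^{-\eps/5}$. Call a quantity \emph{tiny} if it is smaller than every fixed negative power of $n$. Interpolate \eqref{eq:sgd} on each step by $d\theta=-(\lambda\theta+\tilde g)dt+\sqrt{2T}dB$, where $\tilde g=\hat g\,\eta\lambda/(1-e^{-\eta\lambda})$ is frozen during the step. This reproduces \eqref{eq:sgd} exactly.

\begin{lemma}[One unit of time]\label{lem:girsanov}
For each starting point there is a law on paths over $[0,1]$ whose density with respect to the law of \eqref{eq:sde} lies in $[1-\kappa,1+\kappa]$. Outside a set of starting points of tiny $\pi$-measure, it is within a tiny distance of the interpolated SGD law.
\end{lemma}

\begin{proof}
The derivatives of $u_h$ in the scores of positions $j$ and $k$ are $O(\alpha_{hj})$ at first order, and $O(\alpha_{hj}\mathbf 1_{j=k}+\alpha_{hj}\alpha_{hk})$ at second order. Each score involves $2d$ weights, and the readout has fixed size. Hence on $\{\|\theta\|_\infty\le\log n\}$ the absolute values of all first and second partial derivatives of the single-example loss have polylogarithmic sum.

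Let $\zeta_0$ be the first time at which $\|\theta_t\|_\infty\ge\log n$, or some coordinate has moved by $\eta^{1/3}$ since the start of the current step. For the diffusion started from $\pi$, the probability of $\zeta_0\le1$ is tiny. Indeed, by stationarity $\|\theta_t\|_\infty\le\frac12\log n$ at all times $i/n$, except with tiny probability. Before $\zeta_0$ the drift of each coordinate is polylogarithmic, and the Brownian increments obey Gaussian tail bounds. By Markov's inequality the probability is also tiny from each starting point outside a set of tiny measure. On that exceptional set we use the diffusion law. Fix any other starting point.

Consider an SGD step that began at time $s$, and condition on the path up to time $t$ within it. By Bayes' rule, the law of the sampled gradient $\tilde g$ is reweighted by
\[
\exp\Big(-\frac{\ip{\tilde g,\,\theta_t-\theta_s+\lambda\int_s^t\theta}}{2T}-\frac{(t-s)|\tilde g|^2}{4T}\Big).
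\]
Before $\zeta_0$ this factor is $1\pm\eta^{1/3}\operatorname{polylog}n$, by the $\ell^1$ bound on $\tilde g$. So in its own filtration, the drift of the SGD path differs from that of \eqref{eq:sde} by at most $\eta^{1/3}\operatorname{polylog}n$ in $\ell^1$, and hence in $\ell^2$.

The log-likelihood ratio at time $\zeta_0\wedge1$ therefore has quadratic variation at most $\eta^{2/3}\operatorname{polylog}n$. Under either law it exceeds $\eta^{1/4}$ in absolute value with tiny probability. It follows that $\zeta_0\le1$ has tiny probability under SGD too. Use the SGD law on the event that neither failure occurs, use the diffusion law on its complement, and normalize.
\end{proof}

The \emph{modified process} uses these path laws on each unit interval, except that with probability $\omega=n^{-A/2}$ it restarts from $\pi$ at the end of the interval. Let $P$ be its time-one kernel. Then $P(x,dy)=k(x,y)Q'(x,dy)$, where $Q'=(1-\omega)Q+\omega\pi$ and $|k-1|\le\kappa$. Because of the restarts, $P$ has an invariant law $\hat\pi=e^\psi\pi$, with $e^\psi\ge\omega$.

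\begin{lemma}[The invariant measure is nearly Gibbs]\label{lem:invariant}
Outside a set that is negligible for both $\pi$ and $\hat\pi$, we have $\psi=o(1)$.
\end{lemma}

\begin{proof}
Let $w=1/\log n$. For a \emph{layer} $[s,s+w)$ put $m=\pi(s\le\psi<s+w)$ and $f=\min\{(\psi-s)_+,w\}$. Write $df=f(x)-f(y)$. Let $\iint$ denote integration over $\{df>0\}$ against the symmetric measure $\pi(dx)Q'(x,dy)$. Testing invariance on $f$ gives $(1-\kappa)\iint df\,e^{\psi(x)}\le(1+\kappa)\iint df\,e^{\psi(y)}$. On $\{df>0\}$ we have $\psi(x)\ge s+f(x)$ and $\psi(y)\le s+f(y)$. Therefore
\[
\iint(df)^2\ \le\ X:=e^{-s}\iint df\,(e^{\psi(x)}-e^{\psi(y)})\ \le\ 3\kappa\iint df .
\]
If neither $\psi(x)$ nor $\psi(y)$ is in the layer, then $df=w$. Using Cauchy--Schwarz on the other pairs, $\iint df\le X/w+\sqrt{2Xm}$. Since $\kappa/w\to0$, we get $X\le72\kappa^2m$. The two terms of $Q'$ now give
\begin{equation}\label{eq:layer}
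\ip{f,(1-Q)f}_\pi\le144\kappa^2m,\qquad
\hat\pi(\psi\ge s+w)\,\pi(\psi\le s)\le n^{o(1)}e^sm/\omega .
\end{equation}

Let $m_l$ be the mass of the layer $[lw,(l+1)w)$. For each $S$, mark a layer containing a median of $\psi$ on $G_S$. Suppose layer $l$ is at distance at least $2$ from every marked layer. Given $S$, take $f$ for the neighbor of $l$ on the side of that median. It takes one of the values $0,w$ on at least half of $G_S$, and the other value on layer $l$. Apply \eqref{eq:local} and \eqref{eq:layer}, and sum over $S$. For small $\delta$ this gives
\[
m_l\le\pi(G^c)+n^{-\eps/5}\max(m_{l-1},m_{l+1}).
\]
By iteration, $m_l\le n^{-A+O(1)}$ at distance more than $5A/\eps+2$ from all marked layers.

At most $2^K$ layers are marked. So such thin layers occur within a bounded number of layers above and below a $\pi$-median $\psi_*$ of $\psi$. Also $e^{\psi_*}\le2$, by Markov's inequality. Apply the second bound of \eqref{eq:layer} to the upper thin layer, where $\pi(\psi\le s)\ge\frac12$. Apply it also to the lower one, where $\hat\pi(\psi\ge s+w)\ge e^s/2$. We find that $\psi=\psi_*+o(1)$ outside a set negligible for both laws. Both have mass one, so $\psi_*=o(1)$.
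\end{proof}

Put $\hat\mu=e^\psi\mu$ and $\pi_S=\hat\mu(\,\cdot\mid G_S)$. A measure of mass at most one is \emph{warm} if it is at most $n^{O(1)}\hat\mu$. Since $\hat\mu$ is invariant, $P$ preserves any bound of the form $\nu\le\text{const}\cdot\hat\mu$.

Under $\gamma$ we have $W_{\rm out}=o(1)$, and hence $L=O(1)$, with probability $1-o(1)$. So $\gamma=n^{\sigma L}\mu$ is within $o(1)$ of a warm law. From a warm law, the modified process has negligible probability of restarting or of visiting the exceptional set of Lemma~\ref{lem:girsanov}. It can therefore be coupled to agree with SGD up to time $n^{O(1)}$, with probability $1-o(1)$. \emph{From now on we study the modified process.}

\subsection{Persistence, settling, and confinement}

Put $\delta_1=\delta^{1/3}$, and fix an integer $t_1$ with $e^{-\lambda(t_1-1)}\le\frac12$. Run the diffusion \eqref{eq:sde} on $[0,t_1]$. For $j\in R$ let $Z_j(t)=\sqrt{2T}\int_0^te^{-\lambda(t-s)}dB_j(s)$, where $B_j$ drives $p_j$. Under $\gamma$, the processes $e^{-\lambda t}p_j(0)+Z_j(t)$ are independent stationary Ornstein--Uhlenbeck processes. Each of them, and each $Z_j$, reaches norm $xr$ during $[0,t_1]$ with probability at most $n^{-x^2+o(1)}$.

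Call a trajectory \emph{regular} if it stays within $n^{-1/4}$ of $G$ in the sup norm. Started from $\mu$, irregular trajectories have measure at most $n^{-A+2}$. This follows from stationarity at the times $i/n$ and the increment bounds used in Lemma~\ref{lem:girsanov}.

\begin{lemma}[Interior keys move freely]\label{lem:free}
On a regular trajectory, if $j\in R$ and $|p_j|\le(1-\delta)r$ throughout $[s,t]$, then
\begin{equation}\label{eq:free}
p_j(t)=e^{-\lambda(t-s)}p_j(s)+Z_j(t)-e^{-\lambda(t-s)}Z_j(s)+o(1).
\end{equation}
For disjoint $V,J\subseteq R$, the trajectories that start in $G_V$, and on which every key of $J$ reaches norm $(1-\delta_1)r$, have $\mu$-measure at most $n^{-F(V)-|J|+O(\delta_1)}$.
\end{lemma}

\begin{proof}
We have $|\nabla_{p_j}L|\le\max_h\alpha_{hj}\cdot\operatorname{polylog}n=o(1)$, by Lemma~\ref{lem:visible}(a). This gives \eqref{eq:free}. On $G_V$ we have $\mu\le n^{-\sigma\cH(V)+o(1)}\gamma$. On a regular trajectory, the stated event forces $|V|+|J|$ of the independent Ornstein--Uhlenbeck processes to reach norm $(1-\delta_1)r-o(1)$.
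\end{proof}

\begin{lemma}[Persistence]\label{lem:persist}
Let $S$ be $a$-stable, and start from a law $\nu\le n^{O(\delta)}\pi_S$. Then $\Pr(\theta_t\in G_S)=1-o(1)$, uniformly in $t\le n^a$. In particular $\pi_SP^t$ is within $o(1)$ of $\pi_S$.
\end{lemma}

\begin{proof}
Let $\mathfrak W$ be the family of sets reachable from $S$ with barrier at most $a$. For $V\in\mathfrak W$ and $U\notin\mathfrak W$, a direct path from $V$ through $V\cup U$ to $U$ has heights at most
\[
E_{VU}=\max\{F(V)+|U\setminus V|,\ F(U)+|V\setminus U|\}.
\]
Hence $E_{VU}>F(S)+a$. By Lemma~\ref{lem:free} and reversibility, $\int_{G_V}Q(x,G_U)\,d\mu\le n^{-E_{VU}+O(\delta_1)}$. The same bound holds for $P$ and $\hat\mu$, up to a negligible error.

At all times the law is at most $n^{F(S)+O(\delta)}\hat\mu$. So the probability of leaving the cells of $\mathfrak W$ by time $n^a$ is at most $\sum_{V,U}n^{a+F(S)-E_{VU}+O(\delta_1)}+o(1)=o(1)$. Any other cell $V\in\mathfrak W$ has probability at most $n^{F(S)-F(V)+O(\delta)}=o(1)$, by Lemma~\ref{lem:lattice}(d). The last claim follows because $\pi_SP^t\le\pi_S$ on $G_S$.
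\end{proof}

\begin{lemma}[Dissipation]\label{lem:dissipate}
Let $\nu_0$ be warm, let $\nu_{t+1}\le\nu_tP$, and put $g_t=(1+d\nu_t/d\hat\mu)^{1/2}$. Then $\sum_{t\le n^{O(1)}}\cE(g_t)=O(\log n)$. Moreover, if a path from $V$ to $S'$ has heights at most $E_*$, then
\begin{equation}\label{eq:occupation}
\ip{g_t}_V^2\le n^{O(\delta)}\big(n^{F(S')}+n^{E_*}\cE(g_t)\big).
\end{equation}
\end{lemma}

\begin{proof}
We have $1\le g_t\le n^{O(1)}$, and $\Phi_t=\int g_t^2\log g_t^2\,d\hat\mu$ lies between $0$ and $O(\log n)$. Under $\hat\mu(dx)P(x,dy)$, the value $g_{t+1}^2(y)$ is at most the conditional mean of $g_t^2(x)$ given $y$. Let $\bar g(y)$ be the conditional mean of $g_t(x)$. The function $u\log u$ increases on $[1,\infty)$, and $\operatorname{Ent}(g^2)\ge\operatorname{Var}(g)$ for $g\ge0$. Hence
\[
\Phi_t-\Phi_{t+1}\ge\iint(g_t(x)-\bar g(y))^2\,\hat\mu(dx)P(x,dy).
\]
Up to a negligible error, this is at least half the same integral against $\mu(dx)Q(x,dy)$. That integral is at least $\|g_t\|_\mu^2-\|Qg_t\|_\mu^2\ge\cE(g_t)$. Summing over $t$ proves the first claim.

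Since $\int g_t^2d\mu\le3$, we have $\ip{g_t}_{S'}^2\le3/\mu(G_{S'})$. Applying \eqref{eq:edge} along the path gives \eqref{eq:occupation}.
\end{proof}

Call $a>0$ \emph{noncritical} if it is not one of the finitely many numbers $F(U)+1-F(S)$.

\begin{lemma}[Settling]\label{lem:settle}
Let $a$ be noncritical, $\nu$ warm, and $t\ge\lfloor n^a\rfloor$. Then $\nu P^t$ is within $o(1)$ of a nonnegative combination of the laws $\pi_S$ with $S$ $a$-stable.
\end{lemma}

\begin{proof}
Take $\nu_s=\nu P^s$. By Lemma~\ref{lem:dissipate}, some $s\in[t-\lfloor n^a\rfloor,t]$ has $\cE(g_s)\le n^{-a+o(1)}$. By \eqref{eq:local} and Cauchy--Schwarz, $\int_{G_S}|g_s^2-\ip{g_s}_S^2|\,d\mu=o(1)$. So $\nu_s$ is within $o(1)$ of $\sum_S\nu_s(G_S)\pi_S$.

If $S$ is not $a$-stable, it has a downhill path, to some $S'$, with barrier $a'<a$. By \eqref{eq:occupation},
\[
\nu_s(G_S)\le n^{O(\delta)}\big(n^{F(S')-F(S)}+n^{a'-a}\big)+o(1)=o(1).
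\]
Lemma~\ref{lem:persist} carries the remaining combination from time $s$ to time $t$.
\end{proof}

\begin{lemma}[Confinement]\label{lem:confine}
Start from $\gamma$, and let $\fB$ be the basin of $C(a)$. With probability $1-o(1)$, $\theta_t\in\bigcup_{V\in\fB}G_V$ for all integers $t\le n^a$.
\end{lemma}

\begin{proof}
Discard an initial event of probability $o(1)$, so that the start is warm. Visits to $G^c$ at integer times are then negligible. In continuous time, call a part \emph{active} from the moment its key has norm at least $(1-\delta)r$ until that norm next falls to $(1-\delta_1)r$. Let $\zeta$ be the first time that the active set leaves $\fB$ or a restart occurs. Since $\fB$ is closed under subsets, it suffices to show $\Pr(\zeta\le n^a)=o(1)$. Restarts are negligible. Without them, the path law over a window of length $t_1$ is at most twice the diffusion law.

By \eqref{eq:free}, with probability $1-o(1)$ no key of $R$ reaches norm $(1-\delta_1)r$ during $[0,t_1]$. So $\Pr(\zeta\le t_1)=o(1)$.

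Suppose the active set leaves $\fB$ at a time $\zeta\in(t+t_1-1,t+t_1]$, when part $j$ becomes active. Suppose also that the trajectory is regular on the window $[t,t+t_1]$. Then two things happen in this window.

(i) The set of parts whose keys reach norm $(1-\delta_1)r$ is not in $\fB$.

(ii) We have $\sup|Z_j|\ge\delta_1r/5$, with $Z_j$ restarted at $t$. To see this, let $[s,\zeta)$ be the last interval of inactivity of $j$ within the window. Either $|p_j(s)|=(1-\delta_1)r$, or $s=t$ and $\zeta-s\ge t_1-1$. In both cases $e^{-\lambda(\zeta-s)}|p_j(s)|\le(1-\delta_1)r$. Since $|p_j(\zeta)|=(1-\delta)r$, \eqref{eq:free} gives (ii).

Let $\chi(\theta)$ be the probability that the diffusion from $\theta$ is regular and satisfies (i) and (ii) for some $j$. By (ii), and by (i) with Lemma~\ref{lem:free},
\[
\|\chi\|_\infty\le n^{-\delta_1^2/26},\qquad
\int_{G_V}\chi\,d\mu\le\sum_{J\subseteq R\setminus V:\ V\cup J\notin\fB}n^{-F(V)-|J|+O(\delta_1)} .
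\]
Apply Lemma~\ref{lem:dissipate} with $\nu_t$ the law of $\theta_t$ restricted to $\{\zeta>t\}$. Using $g_t^2\le2\ip{g_t}_V^2+2(g_t-\ip{g_t}_V)^2$ and \eqref{eq:local},
\[
\Pr(t_1<\zeta\le n^a)\le o(1)+8\sum_{t\le n^a}\sum_{V\in\fB}\Big(\ip{g_t}_V^2\int_{G_V}\chi\,d\mu+\|\chi\|_\infty n^{O(\delta)}\cE(g_t)\Big).
\]
The second terms sum to $n^{O(\delta)-\delta^{2/3}/26}=o(1)$. For the first terms, fix $V$ and $J$, and use the path of Lemma~\ref{lem:lattice}(c) in \eqref{eq:occupation}. The pair $(V,J)$ contributes at most
\[
\big(n^{a+F(S')}+n^{E_*}\big)\,n^{-F(V)-|J|+O(\delta_1)} .
\]
Both $a+F(S')$ and $E_*$ are strictly below $F(V)+|J|$, by a margin independent of $\delta$. So this is $o(1)$.
\end{proof}

\subsection{Proofs of the theorems}\label{app:final}

We first translate cells into observables. Let $S$ be $a$-stable for some $a\ge0$. Every proper subset of $S$ has larger entropy, since otherwise removing one part would be downhill with barrier zero. By Lemmas~\ref{lem:visible}(c) and~\ref{lem:static}, and the choice of $\eps$,
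\begin{equation}\label{eq:observe}
\Att=S\quad\text{and}\quad|L-\cH(S)|\le\eps\qquad\text{with $\pi_S$-probability at least }1-n^{-\sigma\eps+O(\delta)} .
\end{equation}
The event $\Att=S$ meets another cell $G_U$ only if $U\supsetneq S$. Its measure there is at most $n^{-\sigma\cH(S)-|U|+O(\delta)}=o(\mu(G_S))$. By Lemma~\ref{lem:invariant}, $\pi_S$ is therefore within $o(1)$ of $\pi(\,\cdot\mid\Att=S)$.

\begin{proof}[Proof of Theorem~\ref{thm:ttt}]
Fix a noncritical $a\in(a_i,a_i+\eps)$, and let $t_0=\lfloor n^a\rfloor$. By Lemma~\ref{lem:settle}, the law at time $t_0$ is close to a mixture of the $\pi_S$ with $S$ $a$-stable. By Lemma~\ref{lem:confine}, only sets in $\fB$ contribute. By Lemma~\ref{lem:lattice}(b), the law is therefore within $o(1)$ of $\pi_{C_i}$.

Fix $a'$ with $\min(a_{i+1}-\eps,1/\eps)<a'<a_{i+1}$. Then $C_i=C(a')$ is $a'$-stable. By Lemma~\ref{lem:persist}, the law stays within $o(1)$ of $\pi_{C_i}$ for a further time $n^{a'}$. Both claims now follow from \eqref{eq:observe} and the sentences after it.
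\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
Keep $a$ and $t_0$. Write $C=C_i$ and $\rho(s)=\pi_CP^s(G_C)$.

\emph{(No return.)} At any time $t\ge t_0$, the law is close to a mixture of the $\pi_S$ with $S$ $a$-stable. Every such $S$ contains $C$. The law is also close to $\pi_CP^{t-t_0}\le\hat\mu/\hat\mu(G_C)$, so sets with $F(S)>F(C)$ have weight $o(1)$. By genericity, the remaining sets $S\ne C$ have $F(S)<F(C)$, and hence $\cH(S)<\cH(C)-1/\sigma$. With \eqref{eq:observe} this proves (b). It also shows that $\mathcal P_t$ and $\{\theta_t\in G_C\}$ differ by an event of probability $o(1)$. For these sets $S$ and all $s$, we have $\pi_SP^s(G_C)\le\hat\mu(G_C)/\hat\mu(G_S)=o(1)$.

\emph{(Renewal.)} Let $\nu\le\pi_C$ have mass $|\nu|$. By Lemma~\ref{lem:settle}, $\nu P^{t_0}$ is close to a combination of the $\pi_S$. It is also dominated by $\pi_CP^{t_0}$, which is close to $\pi_C$. So it is within $o(1)$ of $|\nu|\,\pi_CP^{t_0}$. Hence $\nu P^s(G_C)=|\nu|\rho(s)+o(1)$ for $s\ge t_0$. For $s<t_0$, both sides are $|\nu|+o(1)$, by Lemma~\ref{lem:persist}.

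Up to $o(1)$, the law at time $t\ge t_0$ is at most $\pi_C$ on $G_C$. The two steps therefore give, uniformly over measurable sets $\mathcal A$,
\begin{equation}\label{eq:factor}
\Pr(\theta_t\in\mathcal A,\ \theta_{t+s}\in G_C)=\rho(s)\Pr(\theta_t\in\mathcal A\cap G_C)+o(1).
\end{equation}

\emph{(Factorization.)} Taking $\mathcal A$ to be the whole space gives $\rho(s+s')=\rho(s)\rho(s')+o(1)$. By Lemma~\ref{lem:persist}, $\rho(s)=1-o(1)$ for $s\le n^{a_{i+1}-\eps}$. By Theorem~\ref{thm:ttt} for the next plateau, $\rho(\lfloor n^{a_{i+1}+\eps}\rfloor)=o(1)$. Let $\tau_i$ be the first $s$ with $\rho(s)\le1/e$. It lies in the stated range, and $\rho(\tau_i)\to1/e$ because $\rho(1)\to1$.

For fixed positive integers $k$ and $l$, factorization gives $\rho(l\lfloor\tau_i/k\rfloor)\to e^{-l/k}$. It also shows that $\rho$ is nonincreasing up to $o(1)$. Hence $\rho(s)=e^{-s/\tau_i}+o(1)$ uniformly. By the coupling, \eqref{eq:factor} holds for SGD as well. The Markov property of SGD turns it into (a).
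\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:melt}]
Choose the constants to serve both concentrations, with $\eps<bc_2I$. The cells do not depend on $c$. Write $\mu_1$ and $\mu_2$ for the two measures. At the switch, the law is within $o(1)$ of $\mu_1(\,\cdot\mid G_R)$. On $G_R$ we have $d\mu_1/d\mu_2\le n^{-b(c_1-c_2)\cH(R)+o(1)}$. By the mass estimates of Lemma~\ref{lem:static}, $\mu_1(\,\cdot\mid G_R)\le n^{O(\delta)}\mu_2(\,\cdot\mid G_R)$. So the second phase starts within $o(1)$ of a law bounded by $n^{O(\delta)}\pi_R$, where $\pi_R$ now refers to $c_2$.

At concentration $c_2$, every first step from $R$ has barrier $bc_2I$. So $R$ is $(bc_2I-\eps)$-stable. Lemma~\ref{lem:persist}, the preserved density bound and \eqref{eq:observe} give (a).

Since $c_2<c_0$, we have $F(\emptyset)<F(R)$. Removing all parts from $R$ is therefore downhill, with barrier $bc_2I$. From any other nonempty set, one removal is downhill with barrier zero. For a noncritical $a\in(bc_2I,bc_2I+\eps)$, the only $a$-stable set is thus $\emptyset$. Lemma~\ref{lem:settle} and \eqref{eq:observe} give (b).
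\end{proof}

\end{document}
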